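# Nested Extragradient Methods and Lower Bounds for Stochastic Root-finding under Relative Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of noisy evaluations needed to find a root of a monotone Lipschitz operator $F$ when the oracle has affine variance and a bias of norm at most $\delta\|F(x)\|$. This bias vanishes at every solution, yet we show that it changes the optimal statistical rate. Suppose that the additive variance is positive and the dimension is unrestricted. Then, for every $\delta\in(0,1)$, every randomized algorithm needs $\Omega(\epsilon^{-2-a})$ evaluations to reach accuracy $\epsilon$, where $a=1/(14\ln(35/\delta))$. This holds for the residual, the restricted merit function and the function value, already in smooth convex minimization. Hence the classical $N^{-1/2}$ rate is lost under any fixed relative bias. For $\delta\le 1/100$ and known problem parameters, we give a nested extragradient method that needs $\mathcal O(\epsilon^{-2-b})$ evaluations on every monotone Lipschitz problem with a root, where $b\sim\ln\ln(1/\delta)/\ln(1/\delta)$ as $\delta\to0$. For small bias, the two bounds determine the excess exponent up to a factor $\mathcal O(\ln\ln(1/\delta))$.

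## 1 INTRODUCTION

Smooth convex minimization, convex-concave saddle point problems and monotone games all lead, in the unconstrained case, to an equation

$$F(x^*)=0,\qquad F:\mathbb R^p\to\mathbb R^p. \tag{1}$$

When only noisy values of $F$ are available, the benchmark is an error of order $N^{-1/2}$ after $N$ evaluations (Nemirovski and Yudin, 1983; Juditsky et al., 2011). A basic question is how little one must assume about the noise to retain this rate.

Luo and O'Neill (2025) allow the variance to grow with $\|F(x)\|^2$. Under an additional error bound, star-strong monotonicity or tail condition, they obtain the rate $\tilde{\mathcal O}(N^{-1/2})$ for the restricted merit function. In their setting, errors proportional to $\|F(x)\|$ leave the exponent unchanged, provided that they have mean zero.

Relative errors caused by rounding, compression or inexact inner computations need not have mean zero. It is tempting to regard a small relative bias as harmless. It moves no root, and near a root it is much smaller than the additive noise. We prove that it costs a polynomial factor in sample complexity, whatever the algorithm. We also show that the exponent of this factor tends to zero only logarithmically in the size of the bias.

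### 1.1 Preliminaries

**Assumption 1.1.** *The operator $F$ is monotone and $L$-Lipschitz: for all $x,y$,*

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|.$$

*It has a root $x^*$ with $\|x^0-x^*\|\le R$, where $x^0$ is the initial point.*

Let $\tilde F(x)$ be the answer to a query $x$, and let $\mathcal F$ be the history before that answer, including the query.

**Assumption 1.2** (Relative bias)**.**

$$\big\|\mathbb E[\tilde F(x)\mid\mathcal F]-F(x)\big\|\le\delta\|F(x)\|.$$

**Assumption 1.3** (Affine variance)**.**

$$\mathbb E\Big[\big\|\tilde F(x)-\mathbb E[\tilde F(x)\mid\mathcal F]\big\|^2\,\Big|\,\mathcal F\Big]\le\sigma_0^2+\sigma_1^2\|F(x)\|^2.$$

For $\delta=0$, this is the oracle model of Luo and O'Neill (2025). An algorithm accesses the problem only through $\tilde F$. It may be randomized, query arbitrary points and know all the parameters.

**Characterization of solutions.** We use the restricted merit function of Nesterov (2007),

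$$\mathrm{Err}_R(x):=\sup_{\|y-x^0\|\le R}\langle F(y),x-y\rangle .$$

**Definition 1.1.** *An output $\hat x$ has accuracy $\epsilon$ in residual, in merit, or in function value if, respectively,*

$$\mathbb E\|F(\hat x)\|^2\le\epsilon^2,\qquad \mathbb E\,\mathrm{Err}_R(\hat x)\le\epsilon R,\qquad \mathbb E f(\hat x)-f(x^*)\le\epsilon R .$$

*The third criterion applies when $F=\nabla f$. For a chosen criterion, $\mathcal N_\delta(\epsilon)$ is the least $N$ such that, in every dimension, some algorithm with at most $N$ oracle calls attains accuracy $\epsilon$ on all problems satisfying Assumptions 1.1–1.3.*

**Notation.** Norms are Euclidean and $\kappa:=LR/\epsilon$. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

### 1.2 Related work and contributions

**Unbiased oracles.** Stochastic mirror-prox attains accuracy $\epsilon$ in merit with $\mathcal O(\kappa+\sigma_0^2/\epsilon^2)$ calls when $\sigma_1=0$ (Juditsky et al., 2011). For the residual, the statistical term is again $\sigma_0^2/\epsilon^2$ up to logarithms. This was shown for convex functions by Allen-Zhu (2018) and Foster et al. (2019), and for monotone operators by Chen and Luo (2024). Yoon and Loizou (2026) obtain near-optimal bounds by scheduling the batch sizes of the dual-anchor method of Yoon et al. (2024).

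**Relative errors without additive noise.** This model goes back to Polyak (1987). Vasin et al. (2025) show that extragradient converges linearly on $\mu$-strongly monotone problems when $\delta\lesssim\sqrt{\mu/L}$. Vasin and Gasnikov (2026) show, for a class of gradient methods, that a fixed relative error rules out the accelerated $N^{-2}$ rate. These results concern the optimization term of the complexity. Our lower bound concerns the statistical term.

**Relative bias with additive noise.** The closest earlier work is Ajalloeian and Stich (2020), who analyze SGD with both kinds of error. Under a Polyak–Łojasiewicz condition with constant $\mu$, their statistical term exceeds the optimal unbiased term for strongly convex problems by a factor $L/\mu$. We know of no earlier result showing that a power of the condition number is necessary. Nor do we know of a method for which this power tends to zero with $\delta$.

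**Techniques that we use.** The outer loop of our method is the dual-anchor recursion of Yoon et al. (2024), stopped early and averaged. Its innermost step is an extrapolation as in Korpelevich (1976). We measure inexact proximal steps as in the hybrid proximal extragradient framework (Solodov and Svaiter, 1999; Monteiro and Svaiter, 2010). The lower bound uses smoothed maxima with ordered offsets (Guzmán and Nemirovski, 2015), random rotations (Woodworth and Srebro, 2016), and noise that rarely reveals a coordinate (Arjevani et al., 2023). The main new ingredients are the invariant in Lemma 2.1 and the convex function in Lemma 4.1.

**Contributions.** Define

$$a(\delta):=\frac1{14\ln(35/\delta)},\qquad b(\delta):=\frac{\ln\big(13\ln^2(4K_\delta)\big)}{\ln K_\delta},\qquad K_\delta:=\Big\lfloor\frac1{400\delta^2}\Big\rfloor .$$

For each criterion in Definition 1.1 and all $\kappa\ge45000$, we prove

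$$c\,\kappa^{a(\delta)}\frac{\sigma_0^2}{\epsilon^2}\;\le\;\mathcal N_\delta(\epsilon)\;\le\;C_\delta\,\kappa^{b(\delta)}\Big((1+\sigma_1^2)\kappa+\frac{\sigma_0^2}{\epsilon^2}\Big). \tag{2}$$

The lower bound holds for all $\delta\in(0,1)$, with an absolute constant $c>0$. It uses the gradient of a smooth convex function and a memoryless oracle. The upper bound holds for $0<\delta\le1/100$, with $C_\delta$ depending only on $\delta$.

In particular, fix $\delta\le1/100$, $\sigma_0>0$ and the other parameters. The best dimension-free accuracy after $N$ calls then lies between constant multiples of $N^{-1/(2+a(\delta))}$ and $N^{-1/(2+b(\delta))}$. The excess of the complexity exponent over $2$ is $(\ln(1/\delta))^{-1+o(1)}$ as $\delta\to0$.

**Outline.** Section 2 gives the method and a bound valid for arbitrary errors. Section 3 chooses its batch sizes, Section 4 presents the lower bound, and Section 5 lists what remains open. The appendices contain the proofs.

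## 2 DETERMINISTIC ALGORITHM

Ordinary extragradient can fail under any positive relative bias. Identify $\mathbb R^2$ with $\mathbb C$, and take $F(z)=\mathrm isz$ and $\tilde F(z)=s(\mathrm i-\delta)z$ with $s>0$. A step with extrapolation size $\alpha\ge0$ and update size $\gamma\ge0$ multiplies $z$ by a number with real part

$$1+\gamma s\big(\delta-\alpha s(1-\delta^2)\big).$$

This is at least one if $\alpha s\le\delta$. Thus, for small $s$, no rule with uniformly bounded extrapolation sizes reduces the residual. This includes the adaptive rules of Luo and O'Neill (2025).

Our method nests proximal computations on geometrically increasing scales. Fix an integer $K\ge20$ and $0<\lambda_0\le1/(100L)$. Put

$$\lambda_d:=K^d\lambda_0,\qquad J:=36K,\qquad W:=\frac1{12}-\frac1J,\qquad \omega_j:=\frac1{Wj(j-1)}\quad(13\le j\le J).$$

The $\omega_j$ sum to one. A call $\mathrm{NEG}(d,z,v)$ approximately solves $F(x)=v-(x-z)/\lambda_d$, starting from $z$.

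**Algorithm 1** Nested Extragradient, $\mathrm{NEG}(d,z,v)$

1. If $d=0$, obtain an estimate $g_1$ of $F(z)$ and then an estimate $g_2$ of $F(z-2\lambda_0(g_1-v))$. Return $(g_1+g_2)/2$.
2. Otherwise, set $z_J:=z$ and $m_J:=0$. For $j=J,J-1,\dots,13$, compute

$$\begin{cases}
v_j:=v-(z_j-z)/\lambda_d,\\
\bar g_j:=\mathrm{NEG}(d-1,z_j,v_j),\qquad h_j:=\bar g_j-v_j,\\
m_{j-1}:=m_j+(h_j-m_j)/j,\\
z_{j-1}:=z_j-\lambda_{d-1}(j-1)(m_{j-1}-m_j).
\end{cases}$$

3. Return $\sum_j\omega_j\bar g_j$.

Let $x_t$ be the points evaluated during a call, $g_t$ the estimates, and $e_t:=g_t-F(x_t)$ the errors. In this section the errors are arbitrary. The weight $w_t$ of an evaluation is $1/2$ times the product of the $\omega_j$ along the chain of calls leading to it. These weights are deterministic and sum to one.

We write bars for $w$-averages, and set

$$\mathrm{Cov}(y,y'):=\sum_tw_t\langle y_t-\bar y,y'_t-\bar y'\rangle,\qquad \mathrm{Var}(y):=\mathrm{Cov}(y,y).$$

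The call returns $\bar g$. Its proximal error is

$$Q:=\Big\|\bar g-v+\frac{\bar x-z}{\lambda_d}\Big\|^2+\frac C{\lambda_d},\qquad C:=\mathrm{Cov}(F(x),x).$$

Monotonicity gives $C=\frac12\sum_{s,t}w_sw_t\langle F(x_s)-F(x_t),x_s-x_t\rangle\ge0$.

**Lemma 2.1** (Invariant)**.** *Under Assumption 1.1, every call $\mathrm{NEG}(d,z,v)$ satisfies*

$$\mathrm{Var}(g)+48\,Q\le24K\,\mathrm{Var}(e)+\|\bar g-v\|^2. \tag{3}$$

The constants in (3) do not depend on the depth. Each level is charged only for the variation among the mean errors of its subcalls. By the law of total variance, these charges add up to $\mathrm{Var}(e)$.

**Theorem 2.2.** *Let Assumption 1.1 hold. Run $\mathrm{NEG}(D,x^0,0)$, and put $\lambda:=\lambda_D$ and $\mathcal E:=\sum_tw_t\|e_t\|^2$. Then*

$$\mathcal R:=\sum_tw_t\|F(x_t)\|^2\le\frac{24R^2}{\lambda^2}+50K\mathcal E, \tag{4}$$

$$\mathcal G:=\sup_{\|y-x^0\|\le R}\sum_tw_t\langle F(x_t),x_t-y\rangle\le\frac{7R^2}\lambda+13K\lambda\mathcal E. \tag{5}$$

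*The number $T$ of evaluations and the sum $S:=\sum_t\sqrt{w_t}$ satisfy*

$$T\le2(36K)^D,\qquad S^2\le2\big(13\ln^2(4K)\big)^D. \tag{6}$$

## 3 STOCHASTIC ALGORITHM

**Absorbing the bias.** The two sides of (4) carry the same weights. A relative bias can therefore be moved to the left-hand side when $K\delta^2$ is small.

**Allocating the samples.** With a batch of size $b_t$ at $x_t$, additive noise contributes a term of order $\sigma_0^2\sum_tw_t/b_t$. The best allocation has $b_t\propto\sqrt{w_t}$, and its cost is proportional to $S^2$. By (6), each level multiplies the proximal scale by $K$, but multiplies this cost by only $\mathcal O(\ln^2K)$.

**Algorithm 2** Stochastic Nested Extragradient

1. Set $K:=K_\delta$, $\lambda:=20R/\epsilon$, $D:=\lceil\log_K(100L\lambda)\rceil$ and $\lambda_0:=\lambda K^{-D}$.
2. Run $\mathrm{NEG}(D,x^0,0)$. Let $g_t$ be the average of $b_t$ oracle answers at $x_t$, where

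$$b_t:=1+\Big\lfloor400K\sigma_1^2+40000K\,\frac{\sigma_0^2}{\epsilon^2}\,S\sqrt{w_t}\Big\rfloor .$$

3. Return $\bar x=\sum_tw_tx_t$, and a point $\hat x$ equal to $x_t$ with probability $w_t$.

**Theorem 3.1.** *Let Assumptions 1.1–1.3 hold with $0<\delta\le1/100$, and let $\kappa\ge1$. Then $\hat x$ has accuracy $\epsilon$ in residual. The point $\bar x$ has accuracy $\epsilon$ in merit and, if $F=\nabla f$, in function value. The number of oracle calls is at most*

$$C_\delta\,\kappa^{b(\delta)}\Big((1+\sigma_1^2)\kappa+\frac{\sigma_0^2}{\epsilon^2}\Big),$$

*where $C_\delta$ depends only on $\delta$.*

**Remark 3.1.** The theorem needs no bounded domain, error bound or tail condition. The admissible bias does not shrink with $\epsilon$. As $\delta\to0$, we have $b(\delta)\sim\ln\ln(1/\delta)/\ln(1/\delta)$.

## 4 LOWER BOUND

**The mechanism.** Consider minimizing a regularized version of $\max_\ell y_\ell$ in an unknown orthonormal basis of size $n$. Subgradients of the maximum are probability vectors. If the mean oracle answer puts mass at most $\theta$ on undiscovered coordinates, noise of variance $\sigma^2$ can limit discovery to $\theta^2/\sigma^2$ coordinates per call. The value $\theta=1$ gives the classical bound $n\sigma^2$.

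A relative bias can erase mass that is spread thinly, since such mass has a small Euclidean norm. This requires another part of the gradient to be concentrated. The difficulty is that an algorithm can query at a tie between many pieces, where the concentrated parts average out. In the following function, thin mass appears at a node only when all tied pieces are concentrated on a common child.

**The construction.** Let $M:=\lceil256/\delta^2\rceil$. Take a complete $M$-ary tree of height $D$, whose $n=M^D$ leaves index the coordinates of $y\in\mathbb R^n$. We identify a node $v$ with its set of $n_v$ leaves. Fix $\tau>0$, and put

$$s_h:=(22M)^h\tau,\qquad X_v(y):=\max_{\ell\in v}y_\ell,$$

$$\phi_v(y):=\max\Big\{\sum_{\ell\in v}\pi_\ell y_\ell:\ \sum_{\ell\in v}\pi_\ell=1,\ \ 0\le\pi_\ell\le\frac4{n_v}\Big\}.$$

For a leaf $\ell$, set $f_\ell(y):=y_\ell$. For a node $v$ of height $h\ge1$ with children $v_1,\dots,v_M$, write $a_i:=f_{v_i}(y)$ and $s:=s_{h-1}$. Define $f_v(y)$ as the maximum of the following *options*, over $i,j,k\in\{1,\dots,M\}$:

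$$\begin{aligned}
\mathsf A_i&:=\tfrac12a_i+\tfrac12\phi_v(y)-14si-s,\\
\mathsf B_{ijk}&:=\tfrac14a_i+\tfrac14a_j+\tfrac12a_k-7s(i+j)\qquad(i\ne j),\\
\mathsf C_k&:=a_k-21Ms.
\end{aligned} \tag{7}$$

Every $f_v$ is convex and piecewise linear. Its subgradients are probability vectors supported on $v$. Let $o$ denote the root.

Given a set $Z$ of leaves, call a node *open* if at least a quarter of its leaves belong to $Z$. Call a leaf *$Z$-fresh* if it and all its ancestors are open.

**Lemma 4.1.** *For every $y$, we have $X_o(y)-s_D\le f_o(y)\le X_o(y)$. Suppose that $|y_\ell|\le\tau$ for all $\ell\in Z$. Then, for each $g\in\partial f_o(y)$, there is a vector $g'\ge0$ with*

$$\|g-g'\|\le\frac\delta2\|g\|,\qquad\sum_{\ell\ Z\text{-fresh}}g'_\ell\le\Big(\frac34\Big)^D .$$

Thus the bias slows discovery by a factor $(16/9)^D$. We will show that the algorithm must still discover $(3/4)^Dn$ leaves, so its cost rises by $(4/3)^D$. Smoothing and regularizing $f_o$ produces a condition number of order $(22M^2)^D$.

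**Theorem 4.2.** *Let $\delta\in(0,1)$, $L\ge9\mu>0$ and $R,\sigma_0>0$. Let $N$ be a nonnegative integer with*

$$N\le\Big(\frac L\mu\Big)^{a(\delta)}\frac{\sigma_0^2}{\mu^2R^2}.$$

*There is a dimension $p$, polynomially bounded in $N+1$, $L/\mu$ and $1/\delta$, with the following property. For every randomized algorithm making at most $N$ calls, there exist*

- *an $L$-smooth, $\mu$-strongly convex function $f$ on $\mathbb R^p$ whose minimizer satisfies $\|x^0-x^*\|\le2R/3$, and*
- *a memoryless oracle for $F=\nabla f$ satisfying Assumptions 1.2 and 1.3 with $\sigma_1=0$,*

*such that the output satisfies $\|\hat x-x^*\|\ge R/24$ with probability at least $1/2$.*

**Corollary 4.3.** *Let $\delta\in(0,1)$ and $\kappa\ge45000$. For each criterion in Definition 1.1,*

$$\mathcal N_\delta(\epsilon)\ge c\,\kappa^{a(\delta)}\sigma_0^2/\epsilon^2,$$

*where $c>0$ is an absolute constant. The bound remains true when $F$ is required to be the gradient of a convex function.*

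## 5 CONCLUDING REMARKS

In unrestricted dimension, the $N^{-1/2}$ rate does not survive any fixed relative bias in the presence of additive noise. For small bias, a nested extragradient method has an excess exponent within a factor $\mathcal O(\ln\ln(1/\delta))$ of the smallest possible one.

We have not closed this factor, and our upper bound does not cover $\delta>1/100$. The constants are not optimized, so the results describe asymptotic rates. Algorithm 2 uses the problem parameters, and a self-tuning version in the spirit of Luo and O'Neill (2025) would be of interest. The lower bound already applies to every such version.

## References

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

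L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *Journal of Machine Learning Research*, 25, 2024.

D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

A. Juditsky, A. Nemirovski, and C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 1, 2011.

G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 12, 1976.

Y. Luo and M. J. O'Neill. Adaptive extragradient methods for root-finding problems under relaxed assumptions. *AISTATS*, 2025.

R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM Journal on Optimization*, 20, 2010.

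A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. *Mathematical Programming*, 109, 2007.

B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7, 1999.

A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov, and A. Gasnikov. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.

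B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

T. Yoon, J. Kim, J. J. Suh, and E. K. Ryu. Optimal acceleration for minimax and fixed-point problems is not unique. *ICML*, 2024.

T. Yoon and N. Loizou. Dual-anchor acceleration is near-optimal for stochastic monotone root-finding. arXiv:2609.36033, 2026.

## A TECHNICAL LEMMAS AND PRELIMINARIES

Let $\mathbb E_\omega$, $\mathrm{Cov}_\omega$ and $\mathrm{Var}_\omega$ refer to averages over $13\le j\le J$ with weights $\omega_j$.

**Lemma A.1.** *Let $h_J,\dots,h_{13}$ be arbitrary vectors. Starting from $m_J=z_J=0$, define*

$$\Delta_j:=(h_j-m_j)/j,\qquad m_{j-1}:=m_j+\Delta_j,\qquad z_{j-1}:=z_j-(j-1)\Delta_j .$$

*With $\bar h:=\mathbb E_\omega h_j$ and $\bar z:=\mathbb E_\omega z_j$,*

$$\mathrm{Cov}_\omega(h,z)\le\frac12\mathbb E_\omega\|h_j\|^2-5\|\bar h\|^2-\frac1{3K}\langle\bar h,\bar z\rangle .$$

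*Proof.* Since $h_j=m_j+j\Delta_j$, expansion gives

$$\frac{m_{j-1}}{j-1}-\frac{m_j}j=\frac{h_j}{j(j-1)},\qquad\frac{\|m_{j-1}\|^2}{j-1}-\frac{\|m_j\|^2}j=\frac{\|h_j\|^2}{j(j-1)}-\|\Delta_j\|^2 .$$

Summing yields $m:=m_{12}=12W\bar h$ and $\sum_j\|\Delta_j\|^2\le W\,\mathbb E_\omega\|h_j\|^2$.

Set $\Phi_j:=\frac12\|m_j-m\|^2+\frac1j\langle m_j-m,z_j\rangle$. A second expansion gives

$$\Phi_{j-1}-\Phi_j=\frac{\langle h_j-m,z_j\rangle}{j(j-1)}-\frac12\|\Delta_j\|^2 .$$

Here $\Phi_J=\|m\|^2/2$ and $\Phi_{12}=0$. Summing and dividing by $W$, we get

$$\mathbb E_\omega\langle h_j,z_j\rangle-12W\langle\bar h,\bar z\rangle\le\frac12\mathbb E_\omega\|h_j\|^2-72W\|\bar h\|^2 .$$

It remains to use $12W=1-1/(3K)$ and $72W\ge5$. □

The next lemma concerns the tree of Section 4.

**Lemma A.2.** *There is an inclusion-preserving map $A\mapsto\mathrm{cl}(A)\supseteq A$ on sets of leaves with two properties. First, $|\mathrm{cl}(A)|\le(4/3)^D|A|$. Second, every node not contained in $\mathrm{cl}(A)$ has at least a quarter of its leaves outside $\mathrm{cl}(A)$.*

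*Proof.* Set $A^0:=A$. Obtain $A^h$ from $A^{h-1}$ by adding every node of height $h$ that has more than three quarters of its leaves in $A^{h-1}$. Put $\mathrm{cl}(A):=A^D$. Each step preserves inclusion and multiplies cardinality by at most $4/3$.

Suppose that a node $v$ of height $h\ge1$ is not contained in $A^D$. Then neither $v$ nor an ancestor of $v$ was added. Hence $|v\cap A^D|=|v\cap A^{h-1}|\le3n_v/4$. For a leaf, the claim is immediate. □

## B CONVERGENCE PROOFS FOR THE DETERMINISTIC ALGORITHM

### B.1 Proof of Lemma 2.1

Write $V:=\mathrm{Var}(g)$, $U:=\mathrm{Var}(e)$ and $G:=\|\bar g-v\|^2$. We use induction on $d$.

**Depth zero.** Put $\beta:=\lambda_0L\le1/100$ and $P:=\|g_1-v\|^2$. Since $\bar x-z=-\lambda_0(g_1-v)$, the first term of $Q$ equals $\|\bar g-g_1\|^2=V$. The triangle inequality and Lipschitz continuity give

$$P\le2G+2V,\qquad C/\lambda_0\le\beta P,\qquad V\le2U+2\beta^2P .$$

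Since $100\beta^2+48\beta\le1/2$,

$$V+48Q\le50V+48\beta P-V\le100U+\tfrac12P-V\le100U+G .$$

This implies (3), because $K\ge20$.

**Inductive step.** Replace each position $x$ by $(x-z)/\lambda_{d-1}$, and subtract $v$ from all operator values and estimates. This preserves monotonicity and all terms of (3). We may therefore take $z=v=0$, $\lambda_{d-1}=1$ and $\lambda_d=K$.

Attach the index $j$ to the averages and to $V,U,C,Q$ of subcall $j$. Let $\eta_j:=h_j+\bar x_j-z_j$ and $r_j:=\eta_j-h_j$. Then

$$Q_j=\|\eta_j\|^2+C_j,\qquad\bar g_j=h_j-z_j/K,\qquad\bar x_j=z_j+r_j .$$

Define

$$H:=\mathbb E_\omega\|h_j\|^2,\quad Y:=\mathbb E_\omega\|\eta_j\|^2,\quad q:=\mathbb E_\omega Q_j,\quad\zeta:=\mathrm{Var}_\omega(z_j),\quad u:=\mathrm{Var}_\omega(\bar e_j).$$

The law of total covariance gives $U=\mathbb E_\omega U_j+u$ and

$$\begin{aligned}
C&=\mathbb E_\omega C_j+\mathrm{Cov}_\omega\big(h_j-z_j/K-\bar e_j,\ z_j+r_j\big)\\
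&=\mathbb E_\omega C_j+\mathrm{Cov}_\omega(h,z)-H+\|\bar h\|^2+\mathrm{Cov}_\omega(h,\eta)-\zeta/K\\
&\qqu-\mathrm{Cov}_\omega(z,r)/K-\mathrm{Cov}_\omega(\bar e_j,z_j)-\mathrm{Cov}_\omega(\bar e_j,r_j).
\end{aligned} \tag{8}$$

Since $\bar z=K(\bar h-\bar g)$, Lemma A.1 implies

$$\mathrm{Cov}_\omega(h,z)\le\frac H2-5\|\bar h\|^2-\frac13\langle\bar h,\bar h-\bar g\rangle\le\frac H2-5\|\bar h\|^2+\frac G{12}.$$

Young's inequality bounds the other covariances:

$$|\mathrm{Cov}_\omega(h,\eta)|\le\frac H8+2Y,\qquad\frac{|\mathrm{Cov}_\omega(z,r)|}K\le\frac\zeta{4K}+\frac{\mathbb E_\omega\|r_j\|^2}K,$$

$$|\mathrm{Cov}_\omega(\bar e_j,z_j)|\le\frac\zeta{4K}+Ku,\qquad|\mathrm{Cov}_\omega(\bar e_j,r_j)|\le Ku+\frac{\mathbb E_\omega\|r_j\|^2}{4K}.$$

Moreover, $\frac5{4K}\mathbb E_\omega\|r_j\|^2\le(H+Y)/8$. Substitute these bounds into (8), use $C_j\ge0$, and multiply by $12$. The result is

$$12C+3H+48\|\bar h\|^2+\frac{6\zeta}K\le36q+24Ku+G. \tag{9}$$

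The induction hypothesis, averaged over $j$, reads

$$\mathbb E_\omega V_j+48q\le24K\,\mathbb E_\omega U_j+H .$$

Total variance gives $V\le\mathbb E_\omega V_j+2H+2\zeta/K^2$. Also, $\bar g+\bar x/K=(1-1/K)\bar h+\bar\eta/K$, so $Q\le\|\bar h\|^2+(q+C)/K$. Together, these imply

$$V+48Q\le24K\,\mathbb E_\omega U_j-\Big(48-\frac{48}K\Big)q+\Big[\frac{48C}K+3H+48\|\bar h\|^2+\frac{2\zeta}{K^2}\Big].$$

As $C\ge0$, the bracket is at most the left-hand side of (9). Since $48-48/K\ge36$, we obtain $V+48Q\le24KU+G$. □

### B.2 Proof of Theorem 2.2

Put $\bar F:=\bar g-\bar e$ and $\eta:=\bar g+(\bar x-x^0)/\lambda$, so that $Q=\|\eta\|^2+C/\lambda$. For every $y$,

$$\sum_tw_t\langle F(x_t),x_t-y\rangle=C+\langle\bar F,x^0-y\rangle+\lambda\langle\bar F,\eta-\bar e-\bar F\rangle. \tag{10}$$

The left-hand side is nonnegative at $y=x^*$. Young's inequality then gives

$$\|\bar F\|^2\le\frac{2C}\lambda+\Big\|\frac{x^0-x^*}\lambda+\eta-\bar e\Big\|^2\le3Q+\frac{3R^2}{\lambda^2}+3\|\bar e\|^2 .$$

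Hence $\|\bar g\|^2\le6Q+6R^2/\lambda^2+8\|\bar e\|^2$. Add $\|\bar g\|^2$ to both sides of (3), and use $\mathcal E=\mathrm{Var}(e)+\|\bar e\|^2$. This gives

$$\sum_tw_t\|g_t\|^2+36Q\le24K\mathcal E+12R^2/\lambda^2 .$$

Since $\|F(x_t)\|^2\le2\|g_t\|^2+2\|e_t\|^2$,

$$\mathcal R+72Q\le50K\mathcal E+24R^2/\lambda^2, \tag{11}$$

which proves (4).

By (10) and $\|\bar F\|^2\le\mathcal R$,

$$\mathcal G\le C+R\|\bar F\|+\frac\lambda4\|\eta-\bar e\|^2\le\frac{R^2}\lambda+\lambda\Big(\frac{\mathcal R}4+Q+\frac{\mathcal E}2\Big).$$

Combining this with (11) proves (5).

Finally, $T=2(J-12)^D$ and $S=\sqrt2\,(\sum_j\sqrt{\omega_j})^D$. Since $W\ge1/13$,

$$\sum_j\sqrt{\omega_j}\le\sqrt{13}\sum_{i=12}^{J-1}\frac1i\le\sqrt{13}\,\ln(4K).$$

This proves (6). □

## C CONVERGENCE PROOF FOR THE STOCHASTIC ALGORITHM

*Proof of Theorem 3.1.* We have $K\ge25$ and $\lambda_0\le1/(100L)$, so Theorem 2.2 applies to every sample path. All second moments are finite, by induction over the evaluations and Lipschitz continuity.

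A batch error is an average of conditional biases plus an average of martingale differences. Therefore

$$\mathbb E\|e_t\|^2\le2\delta^2\,\mathbb E\|F(x_t)\|^2+\frac2{b_t}\big(\sigma_0^2+\sigma_1^2\,\mathbb E\|F(x_t)\|^2\big).$$

The parameter choices ensure

$$100K\delta^2\le\frac14,\qquad\frac{100K\sigma_1^2}{b_t}\le\frac14,\qquad100K\sigma_0^2\sum_t\frac{w_t}{b_t}\le\frac{\epsilon^2}{400}=\frac{R^2}{\lambda^2}.$$

Hence $50K\,\mathbb E\mathcal E\le\frac12\mathbb E\mathcal R+R^2/\lambda^2$. With (4) and (5), this yields

$$\mathbb E\mathcal R\le\frac{50R^2}{\lambda^2}\le\epsilon^2,\qquad50K\,\mathbb E\mathcal E\le\frac{26R^2}{\lambda^2},\qquad\mathbb E\mathcal G\le\frac{14R^2}\lambda\le\epsilon R .$$

Now $\mathbb E\|F(\hat x)\|^2=\mathbb E\mathcal R$. Monotonicity gives $\mathrm{Err}_R(\bar x)\le\mathcal G$. If $F=\nabla f$, convexity gives $f(\bar x)-f(x^*)\le\mathcal G$.

The number of calls is at most

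$$(1+400K\sigma_1^2)\,T+40000K\,S^2\sigma_0^2/\epsilon^2 .$$

We have $K^D\le2000K\kappa$ and $K^{b(\delta)}=13\ln^2(4K)\ge36$. Thus (6) gives $T\le2(2000K\kappa)^{1+b(\delta)}$ and $S^2\le2(2000K\kappa)^{b(\delta)}$. □

## D PROOFS FOR THE LOWER BOUND

### D.1 Proof of Lemma 4.1

Fix $y$. Each option in (7) is a convex combination of $\phi_v,a_1,\dots,a_M$ minus a positive constant. Its nonzero coefficients are at least $1/4$. Call an option *active* if it equals $f_v(y)$.

By the subdifferential rules for maxima and sums, every $g\in\partial f_v(y)$ has the form

$$g=q_0\pi+\sum_{i=1}^Mq_ig_i,\qquad\pi\in\partial\phi_v(y),\quad g_i\in\partial f_{v_i}(y). \tag{12}$$

Here $(q_0,\dots,q_M)$ is a convex combination of the coefficient vectors of active options. In particular, $q_0\le1/2$, and the entries of $\pi$ are at most $4/n_v$.

Define $g':=g$ at a leaf, and recursively $g':=\sum_{i\ge1}q_ig_i'$. Then $0\le g'\le g$.

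**Step 1: values.** We claim that, at a node $v$ of height $h$,

$$X_v-s_h\le f_v\le X_v,\qquad g'_\ell>0\ \Longrightarrow\ y_\ell\ge X_v-5s_h. \tag{13}$$

This is clear at a leaf. Assume it for the children. The upper bound follows from the form of the options. The options $\mathsf C_k$ give $f_v\ge X_v-(21M+1)s_{h-1}\ge X_v-s_h$.

If child $i$ has a positive coefficient in an active option, then

$$X_v-s_h\le f_v\le X_v-(X_v-a_i)/4 .$$

Thus $X_{v_i}\ge a_i\ge X_v-4s_h$. The last claim in (13) follows from the induction hypothesis and $5s_{h-1}\le s_h$.

**Step 2: if $q_0>0$, then $q_i\ge1/4$ for some $i\ge1$.** In this case some $\mathsf A_i$ is active. Let $k$ be any index maximizing $a_k$. By (13), $a_k\ge\phi_v-s$. Put $c_j:=a_j-28sj$. For $j\ne i$,

$$0\ge\mathsf B_{ijk}-\mathsf A_i=\frac{c_j-c_i}4+\frac{a_k-\phi_v}2+s\ge\frac{c_j-c_i}4+\frac s2 .$$

So $i$ is the unique maximizer of $c_j$. Consequently, no other $\mathsf A_j$ is active. Since $\mathsf B_{jj'k'}=(c_j+c_{j'})/4+a_{k'}/2$, every active $\mathsf B$ option has $i$ among its first two indices.

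If some $\mathsf C_k$ with $k\ne i$ were active, then $k$ would maximize $a_k$, and

$$\mathsf B_{ikk}-\frac{\mathsf A_i+\mathsf C_k}2=\frac{a_k-\phi_v}4-7sk+\frac s2+\frac{21Ms}2>0 .$$

This is impossible. Every active option therefore gives child $i$ a coefficient of at least $1/4$.

**Step 3: the discarded vector is small.** Put $e:=g-g'$ and $\delta':=\delta/2$. We prove by induction that

$$\|e\|^2\le\delta'^2\big(\|g\|^2-1/n_v\big). \tag{14}$$

Both sides vanish at a leaf. At an internal node, $e=q_0\pi+\sum_{i\ge1}q_ie_i$. The children have disjoint supports, and all the vectors involved are nonnegative. Hence

$$\Big\|\sum_{i\ge1}q_ie_i\Big\|^2\le\delta'^2\Big(\|g\|^2-\frac M{n_v}\sum_{i\ge1}q_i^2\Big).$$

If $q_0=0$, then $M\sum_{i\ge1}q_i^2\ge1$, and (14) follows.

If $q_0>0$, Step 2 gives $\sum_{i\ge1}q_i^2\ge1/16$. The remaining terms of $\|e\|^2$ satisfy

$$2q_0\Big\langle\pi,\sum_{i\ge1}q_ie_i\Big\rangle+q_0^2\|\pi\|^2\le\frac{4q_0(2-q_0)}{n_v}\le\frac3{n_v}.$$

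Since $\delta'^2M/16\ge4\ge3+\delta'^2$, (14) follows again.

**Step 4: fresh leaves carry little mass.** Let $v$ be an open internal node. The uniform distribution on $v\cap Z$ shows that $\phi_v\ge-\tau\ge-s$. Call child $i$ *low* if $-2s\le a_i\le6s$.

Every active option puts total coefficient at most $3/4$ on low children:

- For an $\mathsf A$ option, the total is at most $1/2$.
- If $k$ is low, then $\mathsf A_k-\mathsf C_k\ge7Ms-\frac92s>0$, so $\mathsf C_k$ is inactive.
- If $i,j,k$ are all low, assume by symmetry that $i<j$. Then $\mathsf B_{ijk}$ is inactive, because

$$\mathsf A_i-\mathsf B_{ijk}=\frac{a_i-a_j}4+\frac{\phi_v-a_k}2-s+7s(j-i)\ge\frac s2>0 .$$

Thus $\sum_{i\text{ low}}q_i\le3/4$. If $g_i'$ is positive on some leaf of $Z$, then (13) gives $-\tau-s\le a_i\le\tau+5s$, so child $i$ is low.

Now consider the $g'$-mass of the leaves of $v$ whose entire path up to $v$ is open. Such leaves belong to $Z$. This mass is at most one at a leaf, and it is zero at a node that is not open. At an open internal node, it is at most $3/4$ times its largest value at a child. At the root it is therefore at most $(3/4)^D$. □

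### D.2 Proof of Theorem 4.2

Translate so that $x^0=0$. Let $D\ge0$ be the largest integer with $9(22M^2)^D\le L/\mu$. We first construct a normalized instance with variance $\sigma^2$, and rescale it in Step 5. Set

$$\tau:=\frac{(22M)^{-D}}8,\qquad\theta:=\Big(\frac34\Big)^D,\qquad\vartheta:=\frac{\delta\tau}{8n},\qquad\rho:=\frac{3n}\delta .$$

Then $s_D=1/8$ and $\vartheta\le1/64$. Write $X:=X_o$.

**Step 1: the objective.** Let

$$\psi(y):=\min_{y'}\Big\{f_o(y')+\frac{\|y'-y\|^2}{2\tau}\Big\}$$

be the Moreau envelope of $f_o$. It is convex and $1/\tau$-smooth, and $\nabla\psi(y)\in\partial f_o(y-\tau\nabla\psi(y))$. Its gradients are thus probability vectors, with norms in $[n^{-1/2},1]$. As $f_o$ is $1$-Lipschitz, we have $f_o-\tau/2\le\psi\le f_o$. Hence

$$X(y)-\tfrac3{16}\le\psi(y)\le X(y). \tag{15}$$

For $U\in\mathbb R^{p\times n}$ with orthonormal columns $u_\ell$, define

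$$f(x):=\psi(U^\top x)+\frac{\|x\|^2}{2n},\qquad F:=\nabla f .$$

This function is $1/n$-strongly convex. Its condition number is at most $1+n/\tau\le9(22M^2)^D$.

Its minimizer satisfies $f(x^*)\le f(-U\mathbf 1)\le-1/2$. Put $r:=\|x^*\|/\sqrt n$. By (15),

$$X(U^\top x^*)+r^2/2\le-5/16 .$$

Since $X(U^\top x^*)\ge-r$, it follows that

$$\|x^*\|\le2\sqrt n,\qquad\langle u_\ell,x^*\rangle\le-5/16\quad\text{for all }\ell. \tag{16}$$

**Step 2: the mean of the oracle.** If $\|x\|>\rho$, the oracle returns $x/n$. Its error is at most $1$, while $\|F(x)\|\ge3/\delta-1\ge1/\delta$. So this answer is admissible.

Now let $\|x\|\le\rho$ and $y:=U^\top x$. Put $Z:=\{\ell:|y_\ell|\le\vartheta\}$, and obtain $\hat y$ from $y$ by setting the coordinates in $Z$ to zero. Write $g:=\nabla\psi(y)$ and $\hat g:=\nabla\psi(\hat y)$. Let $g^\circ$ be the Euclidean projection of $\hat g$ onto

$$\Big\{g'\ge0:\ \sum_{\ell\ Z\text{-fresh}}g'_\ell\le\theta\Big\}.$$

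The mean answer will be $Ug^\circ+x/n$.

If $Z$ is empty, this equals $F(x)$. Otherwise, apply Lemma 4.1 at the point $\hat y-\tau\hat g$, whose coordinates in $Z$ have modulus at most $\tau$. It gives $\|g^\circ-\hat g\|\le\frac\delta2\|\hat g\|$. Also,

$$\|\hat g-g\|\le\frac{\vartheta\sqrt n}\tau\le\frac\delta8\|g\| .$$

Therefore $\|g^\circ-g\|\le\frac{11}{16}\delta\|g\|$.

Since $Z$ is nonempty, convexity and (15) give

$$\langle g,y\rangle\ge\psi(y)-\psi(0)\ge-\vartheta-\tfrac3{16}\ge-\tfrac14 .$$

Thus

$$\|F(x)\|^2\ge\|g\|^2+\frac2n\langle g,y\rangle\ge\frac12\|g\|^2 .$$

As $11\sqrt2/16<1$, Assumption 1.2 holds.

**Step 3: the noise.** Put $\nu:=\lceil\theta^2/\sigma^2\rceil$ and $\beta:=\theta^2/(\nu\sigma^2)\le1$. For $\|x\|\le\rho$, the oracle makes $\nu$ independent trials. A trial *draws* each $Z$-fresh leaf $\ell$ with probability $\beta g^\circ_\ell/\theta$, in which case its value is $(\theta/\beta)u_\ell$. With the remaining probability, it draws nothing and its value is zero.

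The answer is

$$\frac xn+\sum_{\ell\text{ not }Z\text{-fresh}}g^\circ_\ell u_\ell+\big(\text{average of the }\nu\text{ trial values}\big).$$

It has the required mean, and its variance is at most $\theta^2/(\beta\nu)=\sigma^2$. The oracle is memoryless. The expected number of leaves drawn in one call is at most $\nu\beta=\theta^2/\sigma^2$.

**Step 4: hidden coordinates.** Choose $U$ uniformly at random. Assume that

$$N\le\frac{n\sigma^2}4\Big(\frac43\Big)^D. \tag{17}$$

We may suppose that the algorithm makes exactly $N$ queries $x_1,\dots,x_N$. Write $x_{N+1}:=\hat x$. Let $A_t$ be the set of leaves drawn before time $t$, and let $\Sigma_t:=\mathrm{cl}(A_t)$.

Consider an auxiliary interaction in which, at time $t$, the oracle replaces $y_\ell$ by zero for every $\ell\notin\Sigma_t$ before computing $Z$ and $\hat y$. By Lemma A.2, every leaf outside $\Sigma_t$ is then $Z$-fresh. Given the query, the drawing probabilities depend only on the columns indexed by $\Sigma_t$. The answer depends only on the draws and the columns indexed by $\Sigma_{t+1}$.

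Reveal each column when its index enters $\Sigma_t$, and condition on the revealed columns, the past trials and the algorithm's random seed. By induction on $t$, the remaining columns form a uniformly random orthonormal family in the orthogonal complement of the revealed ones. The point $x_t$ is determined by this conditioning.

Hence, when $\|x_t\|\le\rho$ and $\ell\notin\Sigma_t$, the conditional mean of $\langle u_\ell,x_t\rangle^2$ is at most $\rho^2/(p-n)$. Take

$$p:=n+\big\lceil4(N+1)n\rho^2/\vartheta^2\big\rceil,$$

which has the claimed polynomial size. By Markov's inequality and a union bound, with probability at least $3/4$,

$$|\langle u_\ell,x_t\rangle|\le\vartheta\quad\text{whenever }t\le N+1,\ \|x_t\|\le\rho,\ \ell\notin\Sigma_t. \tag{18}$$

Couple the auxiliary and true interactions through the same $U$ and the same random numbers. On the event (18) they coincide, since the true oracle also sets all these coordinates to zero.

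By (17), $\mathbb E|A_{N+1}|\le N\theta^2/\sigma^2\le\frac14(3/4)^Dn$. Thus $|A_{N+1}|<(3/4)^Dn$ with probability at least $3/4$. In that case Lemma A.2 gives $|\Sigma_{N+1}|<n$. Applied to the root, it then shows that at least $n/4$ leaves lie outside $\Sigma_{N+1}$.

Both events hold with probability at least $1/2$. If $\|\hat x\|\le\rho$, then (16) and (18) give $\langle u_\ell,\hat x-x^*\rangle\ge1/4$ for at least $n/4$ leaves. Consequently,

$$\|\hat x-x^*\|\ge\sqrt n/8. \tag{19}$$

If $\|\hat x\|>\rho$, then (19) follows directly from (16). By averaging, some fixed $U$ gives (19) with probability at least $1/2$.

**Step 5: scaling.** Put $\xi:=R/(3\sqrt n)$. Replace $f$ by $x\mapsto\mu n\xi^2f(x/\xi)$, and scale the oracle accordingly. The new function is $\mu$-strongly convex and $L$-smooth. The relative bias is unchanged. Bounds (16) and (19) become $\|x^*\|\le2R/3$ and $\|\hat x-x^*\|\ge R/24$.

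The variance is at most $\sigma_0^2$ if we choose $\sigma:=\sigma_0/(\mu n\xi)$. Then $n\sigma^2=9\sigma_0^2/(\mu R)^2$.

Finally, $22M^2\le(35/\delta)^4$ and $\frac14\ln\frac43>\frac1{14}$. The choice of $D$ gives

$$\Big(\frac43\Big)^D\ge\frac34\Big(\frac L{9\mu}\Big)^{a(\delta)}\ge\frac23\Big(\frac L\mu\Big)^{a(\delta)} .$$

The assumed bound on $N$ therefore implies (17). □

### D.3 Proof of Corollary 4.3

Assume $\sigma_0>0$, since otherwise there is nothing to prove. Apply Theorem 4.2 with $\mu:=5000\epsilon/R$. On the event $\|\hat x-x^*\|\ge R/24$, strong convexity gives

$$\|F(\hat x)\|\ge\frac{\mu R}{24}>2\epsilon,\qquad f(\hat x)-f(x^*)\ge\frac{\mu R^2}{1152}>2\epsilon R .$$

Let $y$ be the point of the segment $[x^*,\hat x]$ at distance $R/48$ from $x^*$. Then $\|y-x^0\|\le R$, and $\hat x-y=t(y-x^*)$ for some $t\ge1$. Hence

$$\mathrm{Err}_R(\hat x)\ge t\langle F(y),y-x^*\rangle\ge\frac{\mu R^2}{2304}>2\epsilon R .$$

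All three error measures are nonnegative, and the event has probability at least $1/2$. So none of the three criteria can be met with

$$N\le\Big(\frac\kappa{5000}\Big)^{a(\delta)}\frac{\sigma_0^2}{(5000\epsilon)^2}$$

calls. Since $a(\delta)<1$, the corollary holds with $c=5000^{-3}$. □
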